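\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\px}{\partial_x}
\newcommand{\pt}{\partial_t}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathsf d}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}
\title[Higher-order KdV-type equations below $L^2$]{Control and stabilization of higher-order KdV-type equations on the circle in $H^s$, $s\ge\frac12-j$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the KdV-type equation of order $2j+1$, $j\ge1$, on the circle, with a mass-preserving control supported in an arbitrary nonempty open set. Capistrano-Filho, Kwak and Vielma Leal proved global exact controllability in large time and global exponential stabilization in $H^s(\T)$ for $s\ge0$, and asked about the range $-j/2\le s<0$. We prove both properties for every $s\ge\frac12-j$, solutions being understood as limits of smooth ones. Moreover, any two states with the same mean can be joined in \emph{any} positive time. The decay estimate is uniform on bounded sets if $s>\frac12-j$, and on compact sets at the endpoint. The main tool is an almost conservation law for a time-averaged energy, which also gives global well-posedness and unique continuation in the same range.
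\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model description}
Let $j\ge1$ be an integer and $\T=\R/2\pi\mathbb Z$. We consider real solutions of
\begin{equation}\label{kdv}
\pt u+(-1)^{j+1}\px^{2j+1}u+\tfrac12\px(u^2)=f,\qquad u(0)=u_0,\qquad x\in\T .
\end{equation}
The cases $j=1$ and $j=2$ are the Korteweg--de Vries (KdV) and Kawahara models for long water waves. When $f=0$, the mean $[u]=\frac1{2\pi}\int_\T u$ and the $L^2$ norm are conserved.

\subsection{Problems under consideration}
Fix a smooth $g\ge0$ with $\int_\T g=1$ and put $\omega=\{g>0\}$. Following Russell and Zhang \cite{RZ}, we act through
\[
f=Gh:=g\Big(h-\int_\T gh\,dx\Big).
\]
The operator $G$ is self-adjoint and annihilates constants, so the mean of $u$ is still conserved. We are interested in two questions, for large and rough data.

\smallskip\noindent\textbf{Exact control problem.} \emph{Given $T>0$ and two states with the same mean, does some $h$ join them in time $T$?}

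\smallskip\noindent\textbf{Stabilization problem.} \emph{Does the feedback $h=-Gu$ drive every solution to its mean at an exponential rate?}

\subsection{Review of the results in the literature}
For KdV, local results are due to Russell and Zhang \cite{RZ} and global ones to Laurent, Rosier and Zhang \cite{LRZ}. For general $j$, they are due to Zhao and Bai \cite{ZB} and to Capistrano-Filho, Kwak and Vielma Leal \cite{CKV}, respectively. These nonlinear results require $s\ge0$, and in the global ones the control time depends on the size of the data. Problems $\mathcal A$, $\mathcal B$ and $\mathcal C$ of \cite[Section 6.2]{CKV} ask for control results, global well-posedness of the controlled system, and unique continuation when $-j/2\le s<0$.

For $f=0$, global well-posedness in $H^s$, $s\ge-j/2$, was proved by the $I$-method in \cite{CKSTT,Kato,HK}. Local well-posedness holds for $s\ge\frac12-j$, and below this index the solution map is not $C^3$ \cite{KPV,B97,Kato,YJLH}. In the integrable case $j=1$, a continuous flow exists down to $H^{-1}$ \cite{KT}. The long-time behavior of KdV below $L^2$ has been studied for damping that acts on the whole circle \cite{Ts,LW,Shan}.

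As for arbitrary time, Chapouly \cite{Ch} controlled KdV on an interval with the help of a force that is constant in space. Ahamed and Mondal \cite{AM} obtained approximate controllability of the Kawahara equation by forcing finitely many Fourier modes. Neither force is localized. Recently, Niu and Xiang \cite{NX} proved small-time global controllability of the cubic Schr\"odinger equation in $L^2(\T)$ with a localized control.

\subsection{Notation and main results}
Throughout,
\[
n=2j+1,\qquad s_0=\tfrac12-j .
\]
Note that $s_0\le-j/2$, strictly if $j\ge2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\T)$, and $H^s_0$ for the elements of $H^s=H^s(\T)$ with mean zero. We use the following $L^2$ results.

\begin{theorem}[{\cite[Theorem 1.4, Lemma 4.7, Corollary 4.8]{CKV}}]\label{old}
\textup{(a)} Let $\mu\in\R$ and $R>0$. The solutions of \eqref{kdv} with $f=-G^2u$, $[u_0]=\mu$ and $\|u_0-\mu\|\le R$ converge to $\mu$ in $L^2$ as $t\to\infty$, exponentially and uniformly in $u_0$.

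\textup{(b)} Let $u$ solve \eqref{kdv} with $f=0$ in the Bourgain space $X^{0,1/2}_T$, and let $\omega_0\subset\T$ be nonempty and open. If $u$ is smooth, respectively constant, on $(0,T)\times\omega_0$, then it is so on $(0,T)\times\T$.
\end{theorem}

Our first result fixes the meaning of the word \emph{solution}. Data are called \emph{regular} if $u_0\in H^r$ and $f\in L^2_tH^r_0$ for all $r$.

\begin{theorem}\label{gwp}
Let $j\ge1$, $s\ge s_0$, $\mu\in\R$ and $T>0$. Regular data have global classical solutions, and $(u_0,f)\mapsto u$ extends uniquely to a locally Lipschitz map
\[
(\mu+H^s_0)\times L^2(0,T;H^s_0)\longrightarrow C([0,T];H^s).
\]
The same holds with $f-G^2u$ on the right-hand side of \eqref{kdv}.
\end{theorem}

By continuous dependence, these solutions agree with those of \cite{CKV} when $s\ge0$. The two main results are as follows.

\begin{theorem}\label{control}
Let $j\ge1$, $s\ge\frac12-j$ and $T>0$. For all $u_0,u_1\in H^s$ with $[u_0]=[u_1]$, there is $h\in L^2(0,T;H^s)$ such that the solution of \eqref{kdv} with $f=Gh$ satisfies $u(T)=u_1$.
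\end{theorem}

\begin{theorem}\label{stab}
Let $j\ge1$ and $\mu\in\R$. There is $\gamma>0$ with the following property. For every $s\ge\frac12-j$ and every relatively compact set $\mathcal K\subset\mu+H^{s_0}_0$, there is $C>0$ such that the solution of \eqref{kdv} with $f=-G^2u$ satisfies
\[
\|u(t)-\mu\|_{H^s}\le Ce^{-\gamma t}\|u_0-\mu\|_{H^s},\qquad t\ge0,\quad u_0\in\mathcal K\cap H^s.
\]
In particular, $C$ is uniform on bounded subsets of $\mu+H^r_0$ for any $r>s_0$.
\end{theorem}

The same estimates give unique continuation.

\begin{corollary}\label{ucp}
Theorem \ref{old}\textup{(b)} holds for every solution $u\in C([0,T];H^{s_0})$ of \eqref{kdv} with $f=0$.
\end{corollary}

This answers the three problems of \cite{CKV}. Theorems \ref{control} and \ref{stab} extend Theorems 1.3 and 1.4 of \cite{CKV} to every index at which the free solution map can be $C^3$, and they remove the restriction on the control time. We make no claim for $s<s_0$.

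\subsection{Heuristic of the article}
Below $L^2$ there is no energy identity. We replace the $L^2$ norm by a norm that is proportional to it on frequencies $|k|\le\kappa$ and is equivalent to the $H^{s_0}$ norm above $\kappa$, as in the $I$-method \cite{CKSTT}. We average its square over short time windows. The increment is then bounded through modulation estimates, without correction terms, in the spirit of Molinet and Vento \cite{MV}. Our spaces are versions of those in \cite{Kato,YJLH}, adjusted so that all constants are uniform in $\kappa$.

On average, the feedback acts on frequencies above $\kappa$ as a constant damping. This allows $\kappa$ to grow exponentially in time; compare \cite{Ts} for constant damping. The solution therefore approaches a bounded subset of $L^2$, where Theorem \ref{old} takes over.

For Theorem \ref{control}, we first steer the state to a trigonometric polynomial. We then send in a large high-frequency wave, whose averaged effect is a fast transport. This is a form of Coron's return method \cite{Co}. Both the preliminary regularization and the generation of transport by a high-frequency wave appear, for the Schr\"odinger equation, in \cite{NX}. Here we use a single wave together with Kato's exponential weight \cite{Ka83}, which makes the equation parabolic and turns the transport into damping.

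\subsection{Structure of the paper}
Section \ref{s2} treats the linear system and the function spaces. Section \ref{s3} contains the multilinear estimates. Theorem \ref{gwp} and Corollary \ref{ucp} are proved in Section \ref{s4}, Theorem \ref{stab} in Section \ref{s5}, and Theorem \ref{control} in Section \ref{s6}. Section \ref{s7} lists open issues.

\section{Preliminaries}\label{s2}
After subtracting the mean $\mu$, we work with functions of mean zero and with
\begin{equation}\label{eq}
\mathcal Lu+\tfrac12\px(u^2)=F,\qquad \mathcal L=\pt+(-1)^{j+1}\px^n+\mu\px .
\end{equation}
The free group $W(t)$ has symbol $e^{itp(k)}$, where $p(k)=k^n-\mu k$. For a large real parameter $\kappa$, set
\[
A=\kappa^{j-\frac12},\quad D=\min(A^2,A\kappa),\quad \delta=D^{-1},\quad K=\max(|k|,\kappa),\quad a(k)=K^{j-\frac12}.
\]
Thus $D=\kappa$ if $j=1$, and $D=\kappa^{n/2}$ if $j\ge2$. Let $H^s_\kappa$ be $H^s_0$ with the norm $\|\phi\|_{\kappa,s}=\|K^s\widehat\phi\|_{\ell^2}$, and put $\|\phi\|_\kappa=\|\phi\|_{\kappa,s_0}$. Then
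\begin{equation}\label{small}
\|\phi\|_\kappa\to0\quad\text{as }\kappa\to\infty,\text{ uniformly on compact subsets of }H^{s_0}_0 .
\end{equation}
Implicit constants may depend on $j,s,\mu,g$. They do not depend on $\kappa$ unless $\kappa$ has been fixed. We shall also use the factorization
\begin{equation}\label{Q}
(X+Y)^n-X^n-Y^n=XY(X+Y)\,Q(X,Y).
\end{equation}
The polynomial $Q$ is homogeneous of degree $2j-2$ and invariant under permutations of $(X,Y,-X-Y)$. It is positive on $\R^2\setminus\{0\}$, as one sees by reducing to $X,Y\ge0$.

\subsection{The linear system}
The Fourier matrix entries of $G$ are $O(\langle k-k'\rangle^{-P})$ for every $P$. Since $K(k)/K(k')\le1+|k-k'|$, Schur's test shows that $G$ is bounded on $H^s_\kappa$, uniformly in $\kappa$.

Fix $0\le\eta\in C_c^\infty(0,1)$ with $\int\eta^3=1$, and define
\[
\av{\Psi}_t=D\int\eta^3\big(D(t'-t)\big)\Psi(t')\,dt',\qquad \Lambda=\av{W^{-1}G^2W}_0,\qquad\gamma_0=[g^2].
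\]
Let $\Pi$ be the projection onto the frequencies $|k|>\kappa$.

\begin{lemma}\label{gram}
Let $s\in\R$ and let $\kappa$ be large.
\begin{enumerate}
\item $(\Lambda-\gamma_0)\Pi$ and $\Pi(\Lambda-\gamma_0)$ have norm $O(\kappa^{-1})$ on $H^s_\kappa$.
\item $\Lambda$ is an isomorphism of $H^s_0$.
\item There is $\gamma>0$, independent of $s$, such that the semigroup $S_0$ of $\mathcal Lu=-G^2u$ satisfies $\|S_0(t)\|_{H^s_0\to H^s_0}\le C_se^{-2\gamma t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k_*=\max(|k|,|k'|)>\kappa$. If $k\ne k'$, then $|p(k)-p(k')|\gtrsim k_*^{2j}\ge Dk_*$. The diagonal entries of $G^2$ are $\gamma_0+O(|k|^{-1})$. After one integration by parts in time, the $(k,k')$ entry of $\Lambda-\gamma_0$ is therefore $O(k_*^{-1}\langle k-k'\rangle^{-P})$. This proves (1).

It also shows that $\Lambda-\gamma_0$ gains one derivative. Hence $\Lambda$ is Fredholm of index zero on each $H^s_0$, and its kernel is a finite-dimensional space of smooth functions. A function $\phi$ lies in the kernel exactly when $GW(t)\phi=0$ on the open set $\{\eta(Dt)>0\}$. So the kernel is invariant under the generator of $W$. If it were nontrivial, its complexification would contain an eigenfunction. This would be a nonzero trigonometric polynomial of mean zero that is constant on $\omega$, which is impossible. Hence (2) holds.

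By (2), $\int_0^\delta\|GW(t)\phi\|^2dt\ge c\|\phi\|^2$ on $H^0_0$. For a unitary group and a bounded damping, this inequality implies exponential decay \cite{Ha}, which is (3) for $s=0$. The semigroup $S_0$ and its adjoint commute with the powers of their generators, whose domains are $H^{n}_0,H^{2n}_0,\dots$. They thus decay at the same rate on these spaces. Duality and interpolation give (3).
\end{proof}

\subsection{Fourier restriction spaces}
Let $\widetilde u(\tau,k)$ be the space-time Fourier transform, and set
\[
\lambda=\tau-p(k),\qquad L=D+|\lambda|,\qquad \ell=L/D,\qquad \sigma=\frac1{3n},\qquad b=\frac{1-\sigma}2,\qquad \nu=\kappa^{1/3}.
\]
Put $B=AK$, except that $B=\kappa$ when $j=1$ and $|k|\le\nu$. In all cases $\max(K,D)\le B\le K^{n/2}$. Define
\begin{equation}\label{theta}
\theta=\min\Big(\ell^{-\frac12},\frac BL\Big)+K^{-\frac n2}\min\Big\{\Big(\frac L{K^n}\Big)^{j-\frac32},\Big(\frac L{K^n}\Big)^{-\frac1{2j}}\Big\},\qquad\rho=a\theta,
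\end{equation}
\[
\|u\|_Z=D^{1/2}\|\widetilde u/\rho\|_{\ell^2_kL^2_\tau}+\|\widetilde u/a\|_{\ell^2_kL^1_\tau},\qquad \|u\|_{Z^s}=\|K^{s-s_0}u\|_Z .
\]
We identify symbols with the corresponding Fourier multipliers. For $j=1$ the second term of $\theta$ is simply $L^{-1/2}$.

\begin{lemma}\label{weight}
The weight has the following properties.
\begin{enumerate}
\item[(W1)] $L\theta\ge D$, $L\theta$ is nondecreasing in $L$, and $\theta(k,L)/\theta(k,L')\le\max(L/L',L'/L)^j$.
\item[(W2)] If $L\lesssim K^n$, then $\theta\lesssim\ell^{-1/2}$ and $\rho\lesssim K^{2j}/L$.
\item[(W3)] If $L\gtrsim K^n$, then $\rho\sim(K/L)^{1/(2j)}\lesssim K^{-2/3}\ell^{-\sigma}$.
\item[(W4)] If $|k|\ge\kappa/2$ and $L\sim RK^{2j}$ with $1\lesssim R\lesssim K$, then $L\theta\sim a(R)K$.
\item[(W5)] The quantity $\Xi=\min(L\theta,D\ell^b)$ satisfies
\[
a\,\Xi\gtrsim K^{1/2}\ell^b,\qquad \Xi^{-1}\lesssim D^{-1}\ell^{-b}+B^{-1}\min(1,K^{1/3}\ell^{-\sigma}).
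\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\theta=\theta'+\theta''$ as in \eqref{theta}. Then $L\theta'=\min((DL)^{1/2},B)$ and $a\theta'\le K^{2j}/L$. Property (W1) follows from the exponents. For $L\le K^n$ we have $\theta''\le L^{-1/2}\le K^{n/2}/L$, which gives (W2). For $L\ge K^n$ we have $a\theta''=K^{-1}(K^n/L)^{1/(2j)}\ge K^{2j}/L$, which gives (W3). In (W4), $(DL)^{1/2}\gtrsim\kappa^{1/2}K^j\ge AK$. Hence $L\theta'\sim AK$, while $L\theta''\sim R^{j-1/2}K$.

The first bound in (W5) follows from $L\rho\gtrsim(KL)^{1/2}$. This comes from $\theta''$ if $j=1$ or $L\ge K^{2j}$, and from $\theta'$ otherwise. The second bound comes from $\theta'$ if $L\le K^n$, and from $L\theta''\ge B(L/K^n)^\sigma$ if $L\ge K^n$.
\end{proof}

Fix $\psi\in C_c^\infty(\R)$ equal to $1$ on $[0,1]$, and let $\mathcal IF=\psi(Dt)\int_0^tW(t-t')F(t')\,dt'$.

\begin{lemma}\label{lin}
The space $Z^s$ embeds in $C(\R;H^s_\kappa)$, uniformly in $\kappa$, and
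\begin{gather*}
\|\psi(Dt)W(t)\phi\|_{Z^s}\lesssim\|\phi\|_{\kappa,s},\qquad\|\eta(Dt)u\|_{Z^s}\lesssim\|u\|_{Z^s},\\
\|\mathcal IF\|_{Z^s}\lesssim\|L^{-1}F\|_{Z^s}\lesssim\delta^{1/2}\|F\|_{L^2H^s_\kappa}.
\end{gather*}
\end{lemma}

\begin{proof}
The embedding comes from the $\ell^2L^1$ norm. Let $\varpi(\lambda)=D^{-1}\langle\lambda/D\rangle^{-j-10}$. By (W1), $D^{1/2}\|\varpi/\theta\|_{L^2}+\|\varpi\|_{L^1}\lesssim1$, and convolution with $\varpi$ in $\lambda$ is bounded for both parts of the norm. This gives the first two estimates. Write Fourier transforms as functions of $\lambda$. The identity $\int_0^te^{it'\lambda'}dt'=(e^{it\lambda'}-1)/(i\lambda')$ yields
\[
|\widetilde{\mathcal IF}(\lambda,k)|\lesssim\int\big(\varpi(\lambda-\lambda')+\varpi(\lambda)\big)\frac{|\widetilde F(\lambda',k)|}{D+|\lambda'|}\,d\lambda',
\]
and the third estimate follows. The last one uses $L\theta\ge D$ and the Cauchy--Schwarz inequality.
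\end{proof}

\section{Strichartz and multilinear estimates}\label{s3}
We consider triples $(\tau_i,k_i)$, $i=0,1,2$, with $k_i\ne0$ and $\sum k_i=\sum\tau_i=0$. A subscript $i$ denotes evaluation at $(\tau_i,k_i)$. Put
\[
M=\min|k_i|,\quad N=\max|k_i|,\quad K_*=\max(N,\kappa),\quad\Omega=MN^{2j}.
\]
By \eqref{Q}, $|\sum\lambda_i|\sim\Omega$. Fix $c\in(0,1)$ so small that, whenever two of the $|\lambda_i|$ are below $c\Omega$, the third is above $c\Omega$ and comparable to $\Omega$. Fix $C_0$ large and define the regions
\[
\mathcal R_1=\{\max|\lambda_i|\ge C_0K_*^n\},\qquad\mathcal R_2=\{N\le\kappa\}\setminus\mathcal R_1,\qquad\mathcal R_3=\{N>\kappa\}\setminus\mathcal R_1 .
\]
In $\mathcal R_1$ the two largest $L_i$ are comparable and at least $K_*^n$. We call a function $\mathfrak M\ge0$ of the triple \emph{admissible with constant $C$} if, for all $f_i\ge0$,
\[
\sum_{k_1,k_2}\iint\mathfrak M\prod_{i=0}^2f_i(\tau_i,k_i)\,d\tau_1d\tau_2\lesssim CD^{1/2}\prod_{i=0}^2\|f_i\|_{\ell^2L^2},
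\]
and \emph{admissible} if this holds with $C=1$.

\subsection{Strichartz estimates}
The next lemma is a short-time form of Bourgain's $L^4$ estimate \cite{B93}.

\begin{lemma}\label{adm}
Let $i\ne i'$. The following functions are admissible:
\begin{equation}\label{list}
\min(1,N/\kappa)^{\frac12}(\ell_i\ell_{i'})^{-b},\qquad M^{-\frac23}\ell_i^{-\sigma}\ell_{i'}^{-b},\qquad\min(1,N/\kappa)^{\frac12}\theta_i\ell_{i'}^{-b}.
\end{equation}
If $j=1$, so is $\nu^{-1/2}(\ell_i\ell_{i'})^{-b}$. Moreover, if $j=1$, the restriction of $(\ell_i\ell_{i'})^{-b}$ to a dyadic block
\begin{equation}\label{block}
|k_1|\sim M_0,\quad|k_1|\le\nu,\qquad|k_0|\sim N_0,\quad|k_0|>10\nu
\end{equation}
is admissible with constant $M_0^{1/2}$, and also with constant $1+(M_0\kappa/N_0^2)^{1/4}$ when $i=1$.
\end{lemma}

\begin{proof}
For the first function we have to bound $\|uv\|_{L^2_{t,x}}$, where $u,v$ carry the indices $i,i'$. Split $u$ and $v$ according to the sign of the frequency. Conjugating a factor changes neither $|uv|$ nor $|\lambda|$, so we may assume that both have positive frequencies. Localize them to $\ell\sim\ell'$ and $\ell\sim\ell''$, and let $\ell_\pm$ be the larger and the smaller of these numbers. By Cauchy--Schwarz,
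\[
|\widetilde{uv}|^2\lesssim D\ell_-\,\#_k\;|\widetilde u|^2*|\widetilde v|^2 .
\]
Here $\#_k$ is the largest number of integers $k'\in(0,k)$ for which $k'^n+(k-k')^n$ lies in a given interval of length $D\ell_+$. The second derivative of this function is $\gtrsim k^{2j-1}$, so
\[
\#_k\lesssim\min\big(k,\,1+(D\ell_+k^{1-2j})^{1/2}\big)\lesssim\ell_+^{1/2}\max(1,\kappa/k).
\]
For the last step, use the first entry if $k\le\kappa^{1/2}$, the bound $D\le\kappa^2k^{2j-3}$ if $\kappa^{1/2}\le k\le\kappa$, and $D\le k^{2j-1}$ if $k\ge\kappa$. The frequency $k$ exceeds both input frequencies, so the factor $\max(1,\kappa/k)$ may be placed on either input. Since $\ell_-^{1/2}\ell_+^{1/4}\le(\ell'\ell'')^{3/8}$ and $b>\frac38$, the dyadic pieces can be summed. As $N\le2\max(|k_i|,|k_{i'}|)$, the first function is admissible.

For the second function, $\ell_i^{-\sigma}\ell_{i'}^{-b}\le\ell_i^{-b-\sigma}+\ell_{i'}^{-b-\sigma}$. We have $\|\ell^{-b-\sigma}\|_{L^2_\tau}\lesssim D^{1/2}$ and $|k|^{-2/3}\in\ell^2$, so Young's inequality in $\tau$ and then in $k$ applies. The same argument gives the constant $M_0^{1/2}$ on a block. The third function is dominated by the first two, by (W2) and (W3).

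If $j=1$, the count above also gives $\#_k\lesssim\nu\ell_+^{1/2}$. On a block with $i=1$, the first derivative of the counted function has size $N_0^2$. Hence $\#_k\lesssim\min(M_0,1+\kappa\ell_+/N_0^2)\lesssim1+(M_0\kappa\ell_+/N_0^2)^{1/2}$ there. These two bounds give the remaining claims.
\end{proof}

\subsection{The bilinear estimate}

\begin{proposition}\label{bil}
For $s\ge s_0$,
\[
\|L^{-1}\px(uv)\|_{Z^s}\lesssim\|u\|_{Z^s}\|v\|_Z+\|u\|_Z\|v\|_{Z^s}.
\]
\end{proposition}

\begin{proof}
Since $K_0\le K_1+K_2$, we may take $s=s_0$. Index $0$ denotes the output. Set
\[
\Gamma=\frac{|k_0|\rho_1\rho_2}{a_0},\qquad
\Xi_0=\begin{cases}\min(L_0\theta_0,D\ell_0^b),&L_0<c\Omega,\\ L_0\theta_0,&L_0\ge c\Omega.\end{cases}
\]
In both cases $\Xi_0\ge D$ and (W5) holds for $\Xi_0$. In Steps 1--3 we show that $\Gamma/\Xi_0$ is admissible. By duality, this bounds the $\ell^2L^2$ part of the norm. Since $\|\ell^{b-1}\|_{L^2_\tau}\lesssim D^{1/2}$, it also bounds the contribution of $\{L_0<c\Omega\}$ to the $\ell^2L^1$ part. Step 4 treats the rest. Each bound below ends with functions covered by Lemma \ref{adm}.

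\smallskip\noindent\textbf{Step 1: the region $\mathcal R_1$.} If $L_1,L_2\ge K_*^n$, then (W3) and (W5) give
\begin{equation}\label{R1a}
\Gamma/\Xi_0\lesssim|k_0|^{1/2}\rho_1\rho_2\ell_0^{-b}\lesssim|k_0|^{1/2}(K_1K_2)^{-2/3}\ell_1^{-\sigma}\ell_0^{-b}\lesssim M^{-2/3}\ell_1^{-\sigma}\ell_0^{-b}.
\end{equation}
Otherwise, by symmetry, $L_0\sim L_2$ and both are at least $K_*^n$. Then $\rho_2/\rho_0\sim(K_2/K_0)^{1/(2j)}$ and $K_*a_1\le L_0^{1/2}$, so
\begin{equation}\label{R1b}
\frac\Gamma{\Xi_0}=\frac{\Gamma}{L_0\theta_0}\lesssim\frac{K_*a_1\theta_1}{L_0}\le\theta_1L_0^{-1/2}\le\kappa^{-1/2}\theta_1\ell_0^{-1/2}.
\end{equation}

\smallskip\noindent\textbf{Step 2: the region $\mathcal R_2$.} Here $\Gamma=|k_0|A\theta_1\theta_2$ and $\theta_i\lesssim\ell_i^{-1/2}$. If $j\ge2$, then $\Xi_0\ge D=A\kappa$, so $\Gamma/\Xi_0\le(N/\kappa)\theta_1\theta_2$.

Let $j=1$. If $|k_0|\le10\nu$, then $\Gamma/\Xi_0\le\Gamma/D\lesssim\nu^{-1/2}\theta_1\theta_2$. If $|k_0|>10\nu$, put $y=MN^2/\kappa$. Then
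\[
\Gamma/\Xi_0\le(N/\kappa)\theta_1\theta_2+\mathfrak M,\qquad\mathfrak M=(y/M)^{1/2}\theta_1\theta_2\ell_0^{-b_0},
\]
where $b_0=\frac12$ if $L_0\ge c\Omega$, and $b_0=b$ otherwise. Choose an index $r$ with $L_r\ge c\Omega$, taking $r=0$ if possible, and let $i,i'$ be the other two. Since $\ell_r\gtrsim1+y$,
\[
\mathfrak M\lesssim M^{-1/2}\Big(\frac y{1+y}\Big)^{1/2}(\ell_i\ell_{i'})^{-b}.
\]
This is admissible on $\{M>\nu\}$. By symmetry, only the blocks \eqref{block} remain. On such a block, the part where $r\ne1$ has constant $\min(y^{1/2},M^{-1/2}+y^{-1/4})$. Where $r=1$, the special choice of $B$ gives $\theta_1=\ell_1^{-1}+(\kappa\ell_1)^{-1/2}$, so the constant is $y^{1/2}(1+y)^{-1}+\kappa^{-1/2}$. Both constants are $\lesssim\min(y^{1/2},y^{-1/4})+M^{-1/2}$. This is summable over dyadic $M_0$, uniformly in $N_0$. We sum over $N_0$ by Cauchy--Schwarz, since $|k_0|\sim|k_2|$.

\smallskip\noindent\textbf{Step 3: the region $\mathcal R_3$.} Here all $L_i\lesssim N^n$. The two largest frequencies are at least $N/2$, and for them $\theta_i\lesssim\ell_i^{-1/2}$. By (W2) and (W3),
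\begin{equation}\label{lowhigh}
|k_i|=M,\ L_i\ge c\Omega\quad\Longrightarrow\quad\rho_i\lesssim\frac{K_i^{2j}}\Omega+\Big(\frac{K_i}\Omega\Big)^{\frac1{2j}}\lesssim\frac{K_i}{MN}.
\end{equation}

\emph{Case (a): $L_0\ge c\Omega$.} We claim that $L_0\rho_0\gtrsim|k_0|a_1a_2$, so that $\Gamma/\Xi_0\lesssim\theta_1\theta_2$. By (W1) it suffices to check this at $L_0=\Omega$. If one of the inputs has the smallest frequency, the claim is (W4). If $|k_0|=M$, it reads $L_0\rho_0\gtrsim\Omega/N$. When $j=1$ or $\Omega\ge K_0^n$, we have $\rho_0\ge(K_0/\Omega)^{1/(2j)}\ge1/N$. Otherwise $j\ge2$, $K_0=\kappa$ and $\Omega<\kappa^n$, so $L_0\rho_0\ge AD=\kappa^{2j}\ge\Omega/N$.

\emph{Case (b): $L_0<c\Omega$ and an input has the smallest frequency.} Say $|k_1|=M$, so that $\Gamma\sim N\rho_1\theta_2$. Put $w=K_1/M$. Then $w\le D$ and $wA^{-1}N^{-2/3}\lesssim M^{-2/3}$, as one checks separately for $M\ge\kappa$ and $M<\kappa$. By (W5),
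\begin{equation}\label{w}
w/\Xi_0\lesssim\ell_0^{-b}+M^{-2/3}\ell_0^{-\sigma}.
\end{equation}
If $L_1\ge c\Omega$, then $\Gamma\lesssim w\ell_2^{-1/2}$ by \eqref{lowhigh}, and \eqref{w} suffices. If $L_1<c\Omega$, then $L_2\sim\Omega$, and (W4) gives
\[
\Gamma\sim\frac{K_1^{2j-1}}{MN^{2j-2}}\,\theta_1\le w\theta_1 .
\]
When $L_1\le K_1^n$, we conclude by (W2) and \eqref{w}. When $L_1>K_1^n$, we use $\Xi_0^{-1}\lesssim D^{-1}\ell_0^{-b}+N^{-1}$ and (W3):
\[
\Gamma/\Xi_0\lesssim\theta_1\ell_0^{-b}+\rho_1\theta_2\lesssim\theta_1\ell_0^{-b}+M^{-2/3}\ell_1^{-\sigma}\ell_2^{-1/2}.
\]

\emph{Case (c): $L_0<c\Omega$ and $|k_0|=M$.} Say $L_2\ge L_1$, and write $L_2=RN^{2j}$ with $M\lesssim R\lesssim N$. By (W4), $\rho_2\sim a(R)/(Ra(N))$. Either $R\sim M$ or $L_1\sim L_2$. In the first situation,
\begin{equation}\label{c1}
\Gamma\sim\theta_1\lesssim\ell_1^{-1/2},
\end{equation}
and we use $\Xi_0^{-1}\lesssim\ell_0^{-b}+M^{-2/3}\ell_0^{-\sigma}$. In the second,
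\begin{equation}\label{c2}
a_0\Gamma\sim\frac{Ma(R)^2}{R^2a(N)^2}\lesssim\frac{\max(R,\kappa)}{RN}\lesssim\frac{K_0}{MN}\lesssim K_0^{1/2}M^{-1}\ell_1^{-\sigma},
\end{equation}
and we use $a_0\Xi_0\gtrsim K_0^{1/2}\ell_0^b$.

\smallskip\noindent\textbf{Step 4: the $\ell^2L^1$ norm on $\{L_0\ge c\Omega\}$.} Integrate in $\tau_1,\tau_2$ and apply Cauchy--Schwarz in $k_1$. It then suffices to show that
\[
\sup_{k_0}\sum_{k_1}\mathfrak n^2\lesssim1,\qquad\mathfrak n=\frac{|k_0|a_1a_2}{a_0(D+\Omega)} .
\]
Let $d=\min(|k_1|,|k_2|)$, so that $\Omega\sim|k_0|dN^{2j-1}$. If $N>\kappa$, then $\mathfrak n\lesssim1/d$. If $N\le\kappa$ and $j\ge2$, put $X=|k_0|d\le N^2$. Then $AX\le\kappa^{n/2}+X^{n/2}\lesssim D+\Omega$, and again $\mathfrak n\lesssim1/d$. If $N\le\kappa$ and $j=1$, the sum is $\lesssim\sum_{d\ge1}\kappa k_0^2(\kappa+dk_0^2)^{-2}\le1$.
\end{proof}

\subsection{An almost conservation law}

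\begin{proposition}\label{tri}
Let $\kappa\le\kappa'\lesssim\kappa$ and $m(k)=\max(|k|,\kappa')^{1-2j}$. Let $u$ be a regular solution of \eqref{eq} on $[0,\delta]$, and let $v=\eta(Dt)u$. Then
\[
\big|\av{(mu,\px u^2)}_0\big|\lesssim\|v\|_Z^3+\delta\|v\|_Z^2+\delta^{1/2}\|F\|_{L^2(0,\delta;H^{s_0}_\kappa)}\|v\|_Z .
\]
\end{proposition}

\begin{proof}
The average equals $D\int(mv,\px v^2)\,dt$, and $m\sim a^{-2}$. Choose an even $q_*\in C_c^\infty(\R;[0,1])$ equal to $1$ on $[-2^nC_0,2^nC_0]$. Put $q=q_*(\lambda/K^n)$ and split $m=mq+m(1-q)$.

\smallskip\noindent\textbf{The part $mq$.} After symmetrization, it suffices to prove that
\[
\mathfrak M=|\mathfrak S|\rho_0\rho_1\rho_2,\qquad\mathfrak S=\sum_ik_im_iq_i,
\]
is admissible. In $\mathcal R_1$ we treat the three terms separately. The term $i=0$ is $\lesssim\Gamma\theta_0q_0$, and $L_0\lesssim K_0^n$ on its support. If $L_1,L_2\ge K_*^n$, it is $\lesssim|k_0|^{1/2}\rho_1\rho_2\ell_0^{-b}$, which was bounded in \eqref{R1a}. Otherwise $L_0\sim K_0^n$, so $\theta_0\sim(L_0\theta_0)^{-1}$ and \eqref{R1b} applies.

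In $\mathcal R_2$ all $q_i$ equal $1$ and the $m_i$ coincide, so $\mathfrak S=0$.

In $\mathcal R_3$ we may assume $|k_0|=M$. Then $q_1=q_2=1$. The numbers $k_1$ and $-k_2$ have the same sign, have size $\sim N$, and differ by $M$. Since $km(k)$ is odd with derivative $O(m)$,
\[
|\mathfrak S|\lesssim M\big(a(N)^{-2}+q_0a_0^{-2}\big).
\]
Suppose $L_0\ge c\Omega$. Then $M\rho_0\lesssim1$ by \eqref{lowhigh}, and $q_0\rho_0\lesssim K_0^{2j}/\Omega$ by (W2). Hence $\mathfrak M\lesssim(1+K_0/N)\theta_1\theta_2\lesssim\theta_1\theta_2$.

Suppose $L_0<c\Omega$. Since $L_0\lesssim N^n$, (W2) and (W3) give $\rho_0\lesssim a(N)\ell_0^{-1/2}$ and $q_0\theta_0\lesssim\ell_0^{-1/2}$. By \eqref{c1} and \eqref{c2}, up to exchanging the indices $1$ and $2$,
\[
\mathfrak M\lesssim\Gamma\ell_0^{-1/2}\lesssim\big(\ell_1^{-1/2}+M^{-1}\ell_1^{-\sigma}\big)\ell_0^{-1/2}.
\]
So this part contributes $O(\|v\|_Z^3)$.

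\smallskip\noindent\textbf{The part $m(1-q)$.} Write $\bar q=1-q$. On its support, $\theta\lesssim K^{-n/2}\le\delta$. We substitute the equation
\[
\tfrac12\px v^2=\eta^2F-\eta\mathcal Lv+D\eta'v,
\]
where $\eta$ and $\eta'$ are evaluated at $Dt$. The term containing $F$ contributes at most a constant times $D\cdot\delta D^{-1/2}\|v\|_Z\|F\|_{L^2H^{s_0}_\kappa}$, as required.

The quantity $\int(m\bar qv,\eta\mathcal Lv)\,dt$ is real. Its kernel in $(\lambda,\lambda')$ may therefore be replaced by the Hermitian part, which is a constant multiple of
\[
m\,D^{-1}\widehat\eta\Big(\frac{\lambda-\lambda'}D\Big)\big[\bar q(\lambda)\lambda'-\bar q(\lambda')\lambda\big].
\]
The bracket is $O(|\lambda-\lambda'|)$, because $\lambda\bar q(\lambda)$ is Lipschitz, uniformly in $K$. It vanishes unless $\lambda$ or $\lambda'$ lies in the support of $\bar q$. In that case (W1) gives $\theta(\lambda)\theta(\lambda')\lesssim\delta^2\langle(\lambda-\lambda')/D\rangle^j$. By Schur's test, the contribution is $\lesssim D\cdot D\delta^2\|\widetilde v/\rho\|_{\ell^2L^2}^2\le\delta\|v\|_Z^2$. The term $D\eta'v$ obeys the same bound, with no symmetrization needed.
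\end{proof}

\section{Well-posedness and unique continuation property}\label{s4}

\subsection{Local theory}
Fix $s\ge s_0$ and $\iota\in\{0,1\}$, and take $F=f-\iota G^2u$ in \eqref{eq}. Put
\[
\ve_r=\|u_0\|_{\kappa,r}+\delta^{1/2}\|f\|_{L^2(0,\delta;H^r_\kappa)}.
\]
For a second pair of data, let $\ve_r'$ be the same quantity, and let $\Delta_r$ be this quantity for the difference of the two pairs.

\begin{proposition}\label{loc}
There is $\ve_*>0$ such that, for all large $\kappa$ and all data with $\ve_{s_0}\le\ve_*$, the equation
\[
U=\psi(Dt)W(t)u_0+\mathcal I\big(\mathbf 1_{(0,\delta)}(f-\iota G^2U)\big)+\mathcal Q,\qquad\mathcal Q=-\tfrac12\mathcal I\px U^2,
\]
has a unique small solution in $Z$. For $r\in\{s_0,s,2\}$,
\begin{gather*}
\|U\|_{Z^r}\lesssim\ve_r,\qquad\|\mathcal Q\|_{Z^r}\lesssim\ve_{s_0}\ve_r,\\
\|U-U'\|_{Z^r}\lesssim\Delta_r+(\ve_r+\ve_r')\Delta_{s_0},\qquad\|\mathcal Q-\mathcal Q'\|_Z\lesssim(\ve_{s_0}+\ve_{s_0}')\Delta_{s_0}.
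\end{gather*}
\end{proposition}

\begin{proof}
By Lemma \ref{lin}, the damping term is an operator of norm $O(\delta)$ on $Z^r$. By Proposition \ref{bil}, the right-hand side is then a contraction on a ball of $Z$ of radius $C\ve_{s_0}$. The same estimates at level $r$ are linear in the $Z^r$ norm. They give the stated bounds for the iterates, for their limit, and for differences.
\end{proof}

By the classical energy method, solutions in $C_tH^2$ are unique, and those with regular data are smooth in $x$. For regular data, $U$ is thus the classical solution on $[0,\delta]$.

\subsection{Proof of Theorem \ref{gwp}}
Let the data be regular, with $f$ extended by zero. Set
\[
e(t)=\|u(t)\|_\kappa,\qquad\varphi(t)^2=D\int_t^{t+\delta}\|f\|_\kappa^2\,dt' .
\]
As long as $e+\delta\varphi\le\ve_*$, Proposition \ref{loc} extends $u$ to $[t,t+\delta]$ and gives
\begin{equation}\label{freeze}
\|\eta(D(\cdot-t))u\|_Z\lesssim e+\delta\varphi,\qquad\sup_{t\le t'\le t+\delta}\|u(t')-W(t'-t)u(t)\|_\kappa\lesssim(e+\delta)e+\delta\varphi .
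\end{equation}
For $m_t=\max(|k|,\kappa_t)^{1-2j}$, define the averaged energy $E(t)=\av{(m_tu,u)}_t$. The multiplier is frozen at time $t$ inside the average. An integration by parts in time gives
\begin{equation}\label{Eprime}
E'(t)=\av{(\dot m_tu,u)-(m_tu,\px u^2)+2(m_tu,F)}_t .
\end{equation}

Here we take $\kappa_t=\kappa$. By \eqref{freeze}, after decreasing $\ve_*$ if necessary, $E+\delta^2\varphi^2\sim e^2+\delta^2\varphi^2$. By Proposition \ref{tri}, $E'\lesssim e^2+\varphi^2$. Both $\int\varphi^2dt$ and $\sup\delta^2\varphi^2$ are at most $\|f\|^2_{L^2H^{s_0}_\kappa}$. Gronwall's inequality and a continuity argument show that $u$ exists on $[0,T]$ and that
\begin{equation}\label{apriori}
\sup_{[0,T]}\|u(t)\|_\kappa\le C_T\big(\|u_0\|_\kappa+\|f\|_{L^2H^{s_0}_\kappa}\big),
\end{equation}
provided the bracket is at most some $\ve(T)>0$. Neither $C_T$ nor $\ve(T)$ depends on $\kappa$.

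Given any data in $H^s_0\times L^2H^s_0$, by \eqref{small} and dominated convergence we can fix $\kappa$ so that this smallness holds on a neighborhood of them. For regular data in that neighborhood, we apply Proposition \ref{loc} on $\lceil T/\delta\rceil$ consecutive intervals. This gives a Lipschitz bound into $C([0,T];H^s)$, and the theorem follows by density.\qed

\medskip
The bounds of Proposition \ref{loc}, \eqref{freeze} and \eqref{apriori} pass to the limit, as does the flow property. The same iteration shows that, for $f=0$,
\begin{equation}\label{tame}
\sup_{[0,T]}\|u(t)\|_{H^s}\le C\|u_0\|_{H^s}.
\end{equation}
Here $C$ is uniform when $u_0$ ranges over a compact subset of $H^{s_0}_0$, or over a sufficiently small ball of $H^{s_0}_0$ centered at zero.

\subsection{Proof of Corollary \ref{ucp}}
Subtract the mean, and choose $g$ with support in $\omega_0$. Then $G^2u$ is smooth on $(0,T)\times\T$. Fix $t_0\in(0,T)$, and let $\phi=u(t_0)$ and $e=\|\phi\|_\kappa$. By \eqref{freeze},
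\[
\big\|\Lambda\phi-\av{W(t_0-\cdot)G^2u}_{t_0}\big\|_\kappa\lesssim(e+\delta)e .
\]
By Lemma \ref{gram}(1) and the smoothness of $G^2u$, we get $\|\Pi\phi\|_\kappa\lesssim(e+\kappa^{-1})e+\kappa^{-j}$ for large $\kappa$. The function $J(\kappa)=\kappa^{2j-1}e^2=\sum_k\min(1,\kappa/|k|)^{2j-1}|\widehat\phi(k)|^2$ thus satisfies
\[
\kappa J'(\kappa)=(2j-1)\kappa^{2j-1}\|\Pi\phi\|_\kappa^2\lesssim(e+\kappa^{-1})^2J+\kappa^{-1}.
\]
Since $e\to0$, this gives $J\lesssim\kappa^{1/2}$, hence $e^2\lesssim\kappa^{-1/2}$. Inserting this bound in the same inequality shows that $J$ is bounded. So $\phi\in L^2$, and on $[t_0,T]$ the function $u$ is the usual $L^2$ solution. Theorem \ref{old}(b) applies there, and $t_0$ is arbitrary.\qed

\section{Global stability: Proof of Theorem \ref{stab}}\label{s5}
Let $S(t)$ be the flow of \eqref{eq} with $F=-G^2u$, and write $u(t)=S(t)u_0$. We now let the threshold grow:
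\[
\kappa_t=\kappa\,e^{2\gamma_0t/(2j-1)} .
\]

\begin{lemma}\label{step}
There are $\ve_\circ,C>0$ such that, for all large $\kappa$ and $\|u_0\|_\kappa\le\ve_\circ$,
\[
\|u(1)\|_{\kappa_1}\le\exp\big(-\gamma_0+C\|u_0\|_\kappa+C\kappa^{-1}\big)\|u_0\|_\kappa .
\]
\end{lemma}

\begin{proof}
We may assume that $u_0$ is smooth. By \eqref{apriori}, $e(t)\lesssim e(0)$ on $[0,1]$. Put $\beta=e(0)+\kappa^{-1}$ and $\phi=u(t)$. By \eqref{freeze}, $E(t)=(1+O(\beta))\|\phi\|_{\kappa_t}^2$. By \eqref{freeze}, \eqref{Eprime} and Proposition \ref{tri},
\[
E'(t)=(\dot m_t\phi,\phi)-2(m_t\phi,\Lambda\phi)+O(\beta e^2).
\]
Write $\phi_+=\Pi\phi$ and $\phi_-=\phi-\phi_+$. On $|k|\le\kappa$ the multiplier $m_t$ is constant in $k$, and $\dot m_t=-2\gamma_0m_t$. Elsewhere $\dot m_t\le0$. Hence $(\dot m_t\phi,\phi)\le-2\gamma_0\|\phi_-\|_{\kappa_t}^2$. By Lemma \ref{gram}(1),
\[
(m_t\phi,\Lambda\phi)=\kappa_t^{1-2j}(\phi_-,\Lambda\phi_-)+\gamma_0\|\phi_+\|_{\kappa_t}^2+O(\kappa^{-1}e^2),
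\]
and the first term is nonnegative. Therefore $E'\le(-2\gamma_0+C\beta)E$, which we integrate over $[0,1]$.
\end{proof}

\noindent\textbf{Step 1: attraction to a ball of $L^2$.} Translate $\mathcal K$ by $-\mu$. For $u_0\in\mathcal K$ and integers $i\ge0$, put $x_i=\|u(i)\|_{\kappa_i}$. By \eqref{small}, we can fix $\kappa$ so that, for all $u_0\in\mathcal K$,
\[
2x_0\le\min(1,\ve_\circ),\qquad C\sum_{i\ge0}\big(2e^{-\gamma_0i}x_0+\kappa_i^{-1}\big)\le\log2 .
\]
Lemma \ref{step} and induction give $x_i\le2e^{-\gamma_0i}x_0$. Split $u(i)$ at frequency $\kappa_i$. The low part has $L^2$ norm at most $\kappa_i^{j-1/2}x_i=Ae^{\gamma_0i}x_i\le A$. The high part has $H^{s_0}$ norm at most $x_i$. If $\mathbb B$ is the closed ball of radius $A$ in $H^0_0$, we conclude that
\begin{equation}\label{attr}
\operatorname{dist}_{H^{s_0}}(u(i),\mathbb B)\le e^{-\gamma_0i}.
\end{equation}

\smallskip\noindent\textbf{Step 2: small data.} Let $r\in\{s_0,s\}$, and let $\gamma$ be given by Lemma \ref{gram}(3). Choose $T_0$ with $\|S_0(T_0)\|_{H^r_0\to H^r_0}\le\frac12e^{-\gamma T_0}$ for both values of $r$. In Proposition \ref{loc}, $U$ differs from the solution of the linear damped equation by $O(\|\mathcal Q\|_{Z^r})$. Iterating finitely many times with $\kappa$ fixed, we get
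\[
\|S(T_0)\phi-S_0(T_0)\phi\|_{H^r}\le C\|\phi\|_{H^{s_0}}\|\phi\|_{H^r}
\]
for $\phi$ small in $H^{s_0}$. So there is $\ve>0$ such that $\|S(T_0)\phi\|_{H^r}\le e^{-\gamma T_0}\|\phi\|_{H^r}$ whenever $\|\phi\|_{H^{s_0}}<\ve$. The case $r=s_0$ shows that the smallness persists. With \eqref{tame},
\begin{equation}\label{locstab}
\|S(t)\phi\|_{H^s}\le Ce^{-\gamma t}\|\phi\|_{H^s}\qquad\text{if }\|\phi\|_{H^{s_0}}<\ve .
\end{equation}

\smallskip\noindent\textbf{Step 3: conclusion.} By Theorem \ref{old}(a), there is $T_1$ such that the set $\{\phi:\|S(T_1)\phi\|_{H^{s_0}}<\ve\}$ contains $\mathbb B$. This set is open in $H^{s_0}_0$ by Theorem \ref{gwp}, and $\mathbb B$ is compact there. So it contains a uniform neighborhood of $\mathbb B$. By \eqref{attr}, there is an integer $i$ with $\|u(i+T_1)\|_{H^{s_0}}<\ve$ for all $u_0\in\mathcal K$. We apply \eqref{tame} up to time $i+T_1$ and \eqref{locstab} afterwards.\qed

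\section{Global controllability: Proof of Theorem \ref{control}}\label{s6}

\subsection{Regularization and local control}

\begin{lemma}\label{reg}
Let $s\ge s_0$ and $T>0$, and consider \eqref{eq} with $F=Gh$, $h\in L^2H^s$.
\begin{enumerate}
\item Every $u_0\in H^s_0$ can be steered to a trigonometric polynomial in time at most $T$.
\item There is $\ve>0$ such that every $u_0\in H^s_0$ with $\|u_0\|_{H^{s_0}}\le\ve$ can be steered to $0$ in time at most $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\kappa$ large, so that $\delta\le T$, and let $h=D\eta^3(Dt)GW(t)\phi$. Then $\delta^{1/2}\|Gh\|_{L^2H^r_\kappa}\lesssim\|\phi\|_{\kappa,r}$. In the notation of Proposition \ref{loc},
\[
W(-\delta)u(\delta)=u_0+\Lambda\phi+W(-\delta)\mathcal Q(\delta).
\]
By Lemma \ref{gram}(1), $\Pi\Lambda\Pi$ is invertible on $\Pi H^r_\kappa$ for $r\in\{s_0,s\}$, with inverse bounded by $2/\gamma_0$. By \eqref{small} and Proposition \ref{loc}, for large $\kappa$ the map
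\[
\phi\mapsto-(\Pi\Lambda\Pi)^{-1}\Pi\big(u_0+W(-\delta)\mathcal Q(\delta)\big)
\]
preserves the set $\{\phi=\Pi\phi:\ \|\phi\|_{\kappa,r}\le4\gamma_0^{-1}\|u_0\|_{\kappa,r}\text{ for }r=s_0,s\}$. This set is complete for $\|\cdot\|_\kappa$, and the map is a contraction for that norm. Its fixed point gives $\Pi u(\delta)=0$, which is (1).

For (2), fix $\kappa$ and replace $\Pi$ by the identity. The inverse now comes from Lemma \ref{gram}(2), and the smallness from $\ve$.
\end{proof}

\subsection{Approximate control of smooth states}
We return to the unknown of \eqref{kdv}, and write $\mathcal R(u)$ for the left-hand side of that equation. From now on $N$ denotes a large integer.

\begin{proposition}\label{approx}
Let $u_0$ be smooth with mean $\mu$, and let $T,\ve>0$. There are $T'\le T$ and a smooth $h$ such that the solution of $\mathcal R(u)=Gh$, $u(0)=u_0$, satisfies $\|u(T')-\mu\|\le\ve$.
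\end{proposition}

After a translation, $[-d,d]\subset\omega$ for some small $d>0$. Let $I=(d,2\pi-d)$. It suffices to find a smooth periodic function $u^\sharp$ with
\begin{equation}\label{goal}
\mathcal R(u^\sharp)=0\ \text{on }I,\qquad u^\sharp(0)=u_0,\qquad\|u^\sharp(T')-\mu\|\ \text{arbitrarily small}.
\end{equation}
Indeed, fix $\psi_0\in C_c^\infty(-d,d)$ with $[\psi_0]=1$, and let $u=u^\sharp+(\mu-[u^\sharp])\psi_0$. Then $f=\mathcal R(u)$ has mean zero and is supported in $[-d,d]$. Hence $h=f/g$ is smooth and $Gh=f$.

Choose a smooth periodic $\xi$ with $\xi(x)=x$ on $I$, and set
\[
\chi=e^{-\xi},\qquad\dd=\px-1,\qquad\mathcal P=(-1)^j\dd^n,\qquad\zeta=k+i .
\]
On $I$ we have $\px(\chi z)=\chi\,\dd z$. The symbols of $\dd$ and $\mathcal P$ are $i\zeta$ and $i\zeta^n$. Since $\operatorname{Re}(i\zeta^n)=-nk^{2j}+O(\langle k\rangle^{2j-2})$, the operator $\mathcal P$ is parabolic of order $2j$. Also $(y,\dd y)=-\|y\|^2$ for real $y$.

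In both cases below we choose a real amplitude $\alpha\in C_c^\infty(0,T_1)$, and we obtain a quantity $Y\ge0$ satisfying
\begin{equation}\label{ode}
Y'\le C_1(Y+Y^3)-\alpha^2Y+C_\alpha N^{-2}\qquad\text{for }N\ge N(\alpha).
\end{equation}
Here $Y(0)$ and $C_1$ do not depend on $T_1$, $\alpha$ or $N$. Let $C_2=C_1(1+(Y(0)+1)^2)$, and fix $T_1\le T/2$ with $Y(0)e^{C_2T_1}\le Y(0)+\frac12$. For large $N$, a continuity argument gives $Y\le Y(0)+1$ on $[0,T_1]$, and
\[
Y(T_1)\le Y(0)\exp\Big(C_2T_1-\int\alpha^2dt\Big)+O_\alpha(N^{-2}).
\]
Thus $Y(T_1)$ is as small as we wish if we choose first $\alpha$ and then $N$.

\begin{proof}[Proof of Proposition \ref{approx} for $j\ge2$]
Implicit constants may depend on $\alpha$.

\smallskip\noindent\textbf{Step 1: the wave.} Define
\[
\alpha_0=\mu-\frac{\alpha^2}n,\qquad\alpha_2=\frac{\alpha^2}{4^j-1},\qquad\alpha_3=\frac{\alpha\alpha_2}{9^j-1},\qquad\vartheta(t)=-\int_0^t\Big(\alpha_0+\frac{\alpha_2}2\Big)dt' .
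\]
With $\Theta=Nx+N^nt+N\vartheta(t)$, let $\Phi=\Phi_1+\Psi$, where
\[
\Phi_1=2N^j\alpha\cos\Theta,\qquad\Psi=\alpha_0+\alpha_2\cos2\Theta+N^{-j}\Big(\alpha_3\cos3\Theta+\frac2n\alpha'\xi\cos\Theta\Big).
\]
Note that $\Phi=\mu$ near $t=0$ and near $t=T_1$. We compute $\mathcal R(\Phi)$ on $I$, modulo nonzero harmonics of size $O(N)$ and a zeroth harmonic of size $O(N^{-2j})$. In the linear part, the two terms $\pm2N^j\alpha'\cos\Theta$ cancel, and there remains
\[
\alpha_0'-2N^{j+1}\alpha\vartheta'\sin\Theta+2N^n\alpha^2\sin2\Theta+3N^{j+1}\alpha\alpha_2\sin3\Theta .
\]
The quadratic part is
\[
\tfrac2n\alpha\alpha'-N^{j+1}\alpha(2\alpha_0+\alpha_2)\sin\Theta-2N^n\alpha^2\sin2\Theta-3N^{j+1}\alpha\alpha_2\sin3\Theta .
\]
These add up to zero. Hence $\mathcal R(\Phi)=\sum_{|m|\le6}R_m(t,x)e^{im\Theta}$ on $I$, where the $R_m$ are polynomials in $x$ of degree at most two. Their coefficients are $O(N)$ for $m\ne0$ and $O(N^{-2j})$ for $m=0$. The real periodic function $r=\chi^{-1}\sum R_m(t,\xi)e^{im\Theta}$ therefore satisfies
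\begin{equation}\label{res}
\|r\|\lesssim N,\qquad\|r\|_{H^{-2}}\lesssim N^{-1}.
\end{equation}

We now solve, on $\T$,
\begin{equation}\label{z}
(\pt-\mathcal P)z=-\dd\big(\Phi z+\tfrac12\chi z^2\big)-r,\qquad z(0)=(u_0-\mu)/\chi .
\end{equation}
The right-hand side is Lipschitz from bounded sets of $L^2$ to $H^{-2}$, and $\|e^{t\mathcal P}\|_{H^{-2}\to L^2}\lesssim t^{-1/j}$. So this semilinear parabolic problem has a smooth solution, which continues as long as $\|z\|$ stays bounded. The function $u^\sharp=\Phi+\chi z$ satisfies the first two conditions of \eqref{goal}.

\smallskip\noindent\textbf{Step 2: a normal form.} With $Q$ as in \eqref{Q}, define
\[
b_\pm=\frac{\zeta\pm N}{(\zeta\pm N)^n-\zeta^n\mp N^n}=\frac{\pm1}{N\zeta\,Q(\zeta,\pm N)},\qquad\mathcal B=N^j\alpha\sum_\pm e^{\pm i\Theta}b_\pm .
\]
The operator $\mathcal B$ preserves real functions. For large $N$ we have $|Q(\zeta,\pm N)|\sim(N+|k|)^{2j-2}$, so $|N^jb_\pm|\lesssim N^{-1}|\zeta|^{-1}$. Let $\Pi'$ be the projection onto $|k|\ge3N/2$. Since $|\zeta||\zeta\pm N|\gtrsim N$, and functions in $L^1$ have bounded Fourier coefficients,
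\begin{equation}\label{Bb}
\|\mathcal B\|_{L^2\to L^2}+\|\mathcal B\dd\|_{L^1\to H^{-1}}\lesssim N^{-1},\qquad\|\mathcal B\|_{L^2\to H^{-1}}+\|\Pi'\mathcal B\|_{L^2\to L^2}\lesssim N^{-2}.
\end{equation}
By the choice of $b_\pm$,
\[
[\pt-\mathcal P,\mathcal B]z=-\dd(\Phi_1z)+\dot{\mathcal B}z,\qquad\dot{\mathcal B}=N^j\sum_\pm(\alpha'\pm iN\vartheta'\alpha)e^{\pm i\Theta}b_\pm ,
\]
and $\|\dot{\mathcal B}\|_{L^2\to H^{-1}}\lesssim N^{-1}$. Thus $y=z-\mathcal Bz$ satisfies $\|z-y\|\lesssim N^{-1}\|y\|$ and
\begin{equation}\label{y1}
(\pt-\mathcal P)y=\mathcal B\dd(\Phi_1z)-(1-\mathcal B)\big[\dd(\Psi z+\tfrac12\chi z^2)+r\big]-\dot{\mathcal B}z .
\end{equation}

Consider the term $\mathcal B\dd(\Phi_1z)$. By the symmetries of $Q$, its non-oscillating part is the multiplier
\[
i\alpha^2N\Big(\frac1{Q(-\zeta/N,1)}-\frac1{Q(\zeta/N,1)}\Big)=\frac{2(j-1)}n\,\alpha^2\,i\zeta+O\big(|\zeta|^2/N\big)
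\]
applied to $z$. Here we used $Q(X,1)=n(1+(j-1)X+O(X^2))$ for small $X$, and the boundedness of $1/Q(X,1)$ near the real axis. The remaining part is $\sum_\pm Ne^{\pm2i\Theta}c_\pm z$, with uniformly bounded multipliers $c_\pm$. By \eqref{Bb}, its $H^{-2}$ norm is
\[
\lesssim N^{-1}\|z\|+N\|\Pi'(y+\mathcal Bz)\|\lesssim N^{-1}\|y\|_{H^2}.
\]
Finally, $\|y\cos2\Theta\|_{H^{-1}}\lesssim N^{-1}\|y\|_{H^1}$. Inserting these facts, \eqref{res} and \eqref{Bb} in \eqref{y1}, we obtain
\[
(\pt-\mathcal P)y=\Big(\frac{2j-1}n\alpha^2-\mu\Big)\dd y-\tfrac12\dd(\chi y^2)+\mathcal E,\qquad\|\mathcal E\|_{H^{-2}}\lesssim N^{-1}\big(1+\|y\|_{H^2}+\|y\|^2\big).
\]

\smallskip\noindent\textbf{Step 3: the energy estimate.} Take the product with $2y$. With constants independent of $\alpha$,
\[
2(y,\mathcal Py)\le-\|y\|_{H^2}^2+C\|y\|^2,\qquad|(y,\dd(\chi y^2))|\le C\|y\|_{H^2}\|y\|^2 .
\]
Since $2(2j-1)/n\ge1$, the quantity $Y=\|y\|^2$ satisfies \eqref{ode}. Therefore $z$ exists on $[0,T_1]$, and $z(T_1)=y(T_1)$ is arbitrarily small in $L^2$. This gives \eqref{goal} with $T'=T_1$.
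\end{proof}

\begin{proof}[Proof of Proposition \ref{approx} for $j=1$]
We replace the normal form by the Miura--Gardner transformation \cite{Mi}. For $c\in\R$, it states that if
\[
v_t+v_{xxx}=\px H(v),\qquad H(v)=2v^3+6cv^2-\mu v,
\]
holds on $I$, then $u^\sharp=\mu-6(v_x+2cv+v^2)$ satisfies $\mathcal R(u^\sharp)=0$ on $I$.

The potential of the operator $-\px^2-\frac16(u_0-\mu)$ on $\T$ has mean zero, so its lowest eigenvalue can be written as $-c^2$. Let $\phi>0$ be the ground state. Then $v_0=\phi'/\phi-c$ is smooth and periodic, and the transformation maps it to $u_0$.

Let $\Theta=Nx+N^3t$ and $v=2\alpha\cos\Theta+\chi z$. Then $v$ solves the above equation on $I$ if $z$ solves, on $\T$,
\[
(\pt-\mathcal P)z=\dd\Big(\chi^{-1}\big[H(2\alpha\cos\Theta+\chi z)-12c\alpha^2\big]\Big)-2\chi^{-1}\alpha'\cos\Theta,\qquad z(0)=v_0/\chi .
\]
Averaging over $\Theta$ leads to
\begin{equation}\label{avg}
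(\pt-\mathcal P)y=(12\alpha^2-\mu)\dd y+\dd(6c\chi y^2+2\chi^2y^3),\qquad y(0)=z(0).
\end{equation}
Let $Y=\|y\|^2$. We integrate by parts in the nonlinear terms and use $\int y^4\lesssim\|y\|^3\|y\|_{H^1}$ to get
\begin{equation}\label{en1}
Y'+\|y\|_{H^1}^2\le C_1(Y+Y^3)-24\alpha^2Y .
\end{equation}
This implies \eqref{ode}. It also bounds $\int\|y\|_{L^\infty}^4dt\lesssim\int Y\|y\|_{H^1}^2dt$. Since $\frac d{dt}\|y\|_{H^1}^2\lesssim(1+\|y\|_{L^\infty}^4)\|y\|_{H^1}^2$, the solution $y$ is smooth on $[0,T_1]$. It does not depend on $N$.

Insert $y$ in the equation for $z$. The error consists of finitely many terms $\dd(\phi_me^{im\Theta})$ and $\phi_me^{im\Theta}$, where $m\ne0$ and the $\phi_m$ are smooth and independent of $N$. It is therefore $O(N^{-1/4})$ in $H^{-5/4}$. The right-hand side of the equation for $z$ is Lipschitz from bounded sets of $L^\infty$ to $H^{-5/4}$, uniformly in $N$. Moreover, $\|e^{t\mathcal P}\|_{H^{-5/4}\to L^\infty}\lesssim t^{-7/8}$. By the singular Gronwall inequality, for large $N$ the smooth solution $z$ exists on $[0,T_1]$, and $\|z-y\|_{L^\infty}=O(N^{-1/4})$.

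So $\|z(T_1)\|$ can be made arbitrarily small. On $[T_1,2T_1]$, $z$ solves the equation in \eqref{avg} with $\alpha=0$. By \eqref{en1}, there is $T'\in[T_1,2T_1]$ with $\|z(T')\|_{H^1}\lesssim T_1^{-1/2}\|z(T_1)\|$. Then $u^\sharp(T')-\mu$ is small in $L^2$, and \eqref{goal} holds.
\end{proof}

\subsection{Proof of Theorem \ref{control}}
Let $\mu=[u_0]=[u_1]$. We apply Lemma \ref{reg}(1), Proposition \ref{approx} and Lemma \ref{reg}(2) in turn, each in time at most $T/6$, and then take $h=0$. This steers $u_0$ to the constant $\mu$ at time $T/2$.

The change of variables $(t,x)\mapsto(T-t,-x)$ preserves the class of regular solutions, hence also that of their limits. It replaces $g$ by $g(-x)$ and $h$ by $-h(T-t,-x)$. We apply the first part to $u_1(-x)$ and $g(-x)$, and transform back. This gives a control on $[T/2,T]$ that steers $\mu$ to $u_1$. The concatenation of the two controls proves the theorem.\qed

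\section{Concluding remarks and open issues}\label{s7}

\subsection{Rougher data}
For $s<\frac12-j$ the solution map is not $C^3$, so a contraction argument such as Proposition \ref{loc} is not available. The free KdV flow is nevertheless continuous in $H^{-1}$ \cite{KT}.

\smallskip\noindent\textbf{Problem 1.} Do Theorems \ref{control} and \ref{stab} have analogues for $-j\le s<\frac12-j$?

\subsection{Uniformity at the endpoint}
Compactness of $\mathcal K$ enters the proof of Theorem \ref{stab} only through \eqref{small}.

\smallskip\noindent\textbf{Problem 2.} Is the constant in Theorem \ref{stab} uniform on bounded subsets of $H^{\frac12-j}$?

\end{document}
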